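\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\Sp}{\mathbb{S}^3}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Attitude Formation Control Beyond Tree Graphs Can Require\\
Exponential Speed under Worst-Case Sensor Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast rigid bodies must be able to rotate in order to keep
their relative attitudes within prescribed bounds. The controller uses only
gyroscopes and relative attitude sensors, whose worst-case errors are $\eta>0$
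and $\delta>0$. For all large $N$, we construct a sensing graph with $N$ agents
and bounded degree on which every deterministic causal controller needs angular
speed $\eta e^{cN}$, with $c=c(\delta)>0$, merely to prevent two neighbors from
becoming a half turn apart. This holds even for centralized controllers and for a
team that starts exactly in formation. Conversely, for velocity-controlled agents
and $\delta\le 1/100$, centralized controllers achieve errors $O(\delta)$ with
speed $\eta e^{O(N)}$ on every connected graph, and with speed $O(\eta/\delta)$
on every tree. At any fixed ratio of speed to gyroscope error, our construction
defeats every performance funnel with $O(\delta^{-15}\ln(1/\delta))$ agents as
$\delta\to0$. Hence the logarithmic bound on neighbor errors that holds on all
graphs in clock synchronization does not extend to $\SO$.
\end{abstract}

\section{Introduction}

Formation control is one of the central problems of multi-agent coordination
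\cite{oh}. The agents must attain and preserve given relative positions or
orientations, usually from relative measurements alone. When the errors have to
respect explicit bounds at all times, a standard tool is prescribed performance
control \cite{ppc}, which confines each error to a funnel chosen by the designer.

Verginis, Nikou and Dimarogonas \cite{source} obtained such guarantees for the
distances and relative attitudes of rigid bodies with unknown dynamics and noisy
velocity feedback, provided that the sensing graph is a tree. For distances,
funnel designs also exist on minimally rigid graphs \cite{mehdifar,schaa}. For
attitudes, the tree assumption persists in recent work such as \cite{afshari}.
The classical topological obstructions on $\SO$ \cite{bhat,markdahl} concern
continuous feedback and unfavorable initial conditions. They do not restrict a
team that is already in formation.

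The theorem of \cite{source} assumes exact relative attitudes and places no
explicit limit on the inputs. Its authors suggest matching the final funnel width
to the sensor resolution, tuning the gains to respect saturation, and deleting
edges when the graph has cycles. This leaves open what it would cost to keep the
guarantee on the deleted edges as well. The scalar counterpart of the question is
gradient clock synchronization \cite{fan}, and there the cost is small. With
measurement error $\delta$ and correction speed a sufficiently large constant
multiple of the drift, the optimal neighbor error has order $\delta\log D$ on
every graph of diameter $D$ \cite{llw,kuhn}; see \cite{lenzen} for a recent
refinement. One might expect the same for attitudes, since small rotations almost
commute.

Motivated by this question, we show that the answer on $\SO$ is very different.
We consider deterministic controllers that use gyroscopes with worst-case error
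$\eta>0$ and relative attitudes with worst-case error $\delta>0$. The results are
as follows. $1)$ For fixed $\delta$ and all large $N$, some graph of bounded
degree with $N$ agents requires angular speed $\eta e^{cN}$, $c=c(\delta)>0$, for
any funnel at all. $2)$ For velocity-controlled agents and $\delta\le1/100$,
speed $\eta e^{O(N)}$ suffices for errors $O(\delta)$ on every connected graph.
Exponential growth is therefore the true worst case. $3)$ In the same setting,
speed $O(\eta/\delta)$ suffices on every tree, whatever its size. $4)$ At a fixed
speed, every funnel fails on some graph whose size is polynomial in $1/\delta$.
The controllers in $2)$ and $3)$ are centralized, and their role is to calibrate
the lower bound.

Several ingredients come from earlier work. Hiding drift behind measurement
errors on decreasing time scales is the method of \cite{fan,llw}. We use a
lattice topological charge in the spirit of \cite{berg}, and the product formula
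of \cite{pw}. Linear equations were encoded by punctured spheres in \cite{ding},
and repeated doubling gives exponential geometric complexity in \cite{fk}. The
study of the lengths of Lipschitz homotopies, by counting and by cochains, is
developed in \cite{gromov,ferry,cdmw}. Our main construction is a network that
combines doubling with a Hadamard transform, so that polynomially many hidden
disturbances force a half-turn error.

\section{Notation and Preliminaries}\label{sec:prelim}

The Euclidean norm is $|\cdot|$, and $S(x)y=x\times y$. For $R,R'\in\SO$,
$d(R,R')\in[0,\pi]$ is the rotation angle of $R^\top R'$. We identify $\Sp$ with
the unit quaternions and $\mathbb{R}^3$ with the imaginary ones. The conjugate of
$q$ is $\bar q$, and $R(q)$ is the rotation represented by $q\in\Sp$. Since
$d(R(p),R(q))=2\arccos|\langle p,q\rangle|$,
\begin{equation}\label{eq:angle}
d(R(p),R(q))\le\pi|p-q|,\qquad
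|p-q|\le\tfrac12 d(R(p),R(q))\ \text{ if }\langle p,q\rangle\ge0 .
\end{equation}
The normalization $x\mapsto x/|x|$ is $r^{-1}$-Lipschitz on $\{|x|\ge r\}$. The
letter $C$ denotes absolute constants that may change between occurrences,
whereas $C_0,C_1,C_2$ are fixed absolute constants.

\subsection{Prescribed Performance Control}

For neighbors $i,j$ that should be aligned, let $\theta_{ij}\coloneqq
d(R_i,R_j)$. The orientation error and the performance requirement of
\cite{source} are
\begin{equation}\label{eq:funnel}
\psi_{ij}\coloneqq\tfrac12\operatorname{tr}[I_3-R_j^\top R_i]=1-\cos\theta_{ij},
\qquad \psi_{ij}(t)<\rho_{ij}(t)<2,
\end{equation}
where $\rho_{ij}$ is a performance function. Whatever $\rho_{ij}$ is,
\eqref{eq:funnel} implies $\theta_{ij}(t)<\pi$ for all $t$.

\subsection{Degree Theory}

Let $\Omega$ be the volume form of $\Sp$, scaled to have total volume one.
Stokes' theorem holds for pullbacks of smooth forms by Lipschitz maps
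\cite[4.1.14]{federer}. In particular, $\int_{\partial W}f^*\Omega=0$ if $W$ is a
compact oriented piecewise linear $4$-manifold and $f:W\to\Sp$ is Lipschitz. The
converse is Hopf's extension theorem.

\begin{theorem}[{\cite[Ch.~3, \S6]{gp}}]\label{thm:hopf}
Let $W$ be a compact, connected, oriented $4$-manifold with boundary. Every
continuous map $\partial W\to\Sp$ of degree zero extends continuously to $W$.
\end{theorem}

If $W$ is piecewise linear and the boundary map is Lipschitz, the extension can
be taken Lipschitz. To see this, approximate it by a Lipschitz map into
$\mathbb{R}^4$, blend the approximation near $\partial W$ with a Lipschitz
$\mathbb{R}^4$-valued extension of the boundary map, and normalize.

Let $Z$ be the oriented boundary of a regular tetrahedron with unit edges, and
let $I$ be a compact time interval. The \emph{flux} of a Lipschitz map
$f:Z\times I\to\Sp$ is $\Phi(f)\coloneqq\int_{Z\times I}f^*\Omega$.

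\begin{proposition}\label{prop:flux}
Let $f,f':Z\times I\to\Sp$ be Lipschitz maps that are $A$-Lipschitz in space.
Then: $1)$ if $f$ is $\Lambda$-Lipschitz in time,
$|\Phi(f)|\le CA^2\Lambda|I|$; $2)$ the pointwise product satisfies
$|\Phi(ff')-\Phi(f)-\Phi(f')|\le CA^2$.
\end{proposition}

\begin{proof}
The first claim is the bound on the Jacobian. For the second, let
$\mathrm{mult},\mathrm{pr}_1,\mathrm{pr}_2:\Sp\times\Sp\to\Sp$ be the product and
the projections. The closed form
$\mathrm{mult}^*\Omega-\mathrm{pr}_1^*\Omega-\mathrm{pr}_2^*\Omega$ has zero
integral on $\Sp\times\{1\}$ and $\{1\}\times\Sp$, which generate the third
homology. It therefore equals $\mathrm{d}\zeta$ for a fixed smooth $2$-form
$\zeta$. By Stokes' theorem, the quantity to be bounded is the integral of
$(f,f')^*\zeta$ over $Z\times\partial I$, which is at most $CA^2$ in magnitude.
\end{proof}

\subsection{Graph Theory}\label{sec:graphs}

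The \emph{$1$-skeleton} of a simplicial complex is the graph formed by its
vertices and edges. We give each simplex the regular metric with unit edges, and
we measure spatial Lipschitz constants simplex by simplex. After ordering the
vertices of a $3$-dimensional complex, one can form its \emph{$m$-th edgewise
subdivision} \cite{eg}. It cuts every tetrahedron into $m^3$ small tetrahedra,
compatibly across common faces. The small tetrahedra are copies, scaled by $1/m$,
of finitely many shapes that do not depend on $m$. Within each original
tetrahedron, boundedly many of them meet at a vertex.

\section{Problem Formulation}\label{sec:problem}

Consider $N\ge2$ rigid bodies, indexed by $\mathcal{N}=\{1,\dots,N\}$, with a
connected undirected sensing graph $\G=(\mathcal{N},\mathcal{E})$. The attitudes
obey
\begin{equation}\label{eq:model}
\dot R_i=R_iS(u_i+n_i),\qquad |u_i|\le\mu,\qquad |n_i|\le\eta .
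\end{equation}
Here $u_i$ is the angular velocity reported by the gyroscope, and $n_i$ is an
unknown measurable error with bound $\eta>0$. We let the controller set $u_i$
directly; torque control is treated in Remark~\ref{rem:torque}. For every
neighbor $j$, agent $i$ receives a measurable signal $Y_{ij}(t)\in\SO$ with
\begin{equation}\label{eq:meas}
d\big(Y_{ij}(t),R_i(t)^\top R_j(t)\big)\le\delta,\qquad\forall t\ge0 .
\end{equation}

\begin{assumption}\label{ass:start}
The desired relative attitudes are feasible, and the agents satisfy them exactly
at $t=0$.
\end{assumption}

If $(R_i^\star)$ realizes the desired relative attitudes, replacing $R_i$ by
$R_iR_i^{\star\top}$ is a known change of body frames that preserves
\eqref{eq:model}, \eqref{eq:meas} and the error angles. Hence we take the goal to
be alignment, with $R_i(0)=I_3$. We write $q_i$ for the continuous quaternion
lift, so that $q_i(0)=1$ and $\dot q_i=\frac12q_i(u_i+n_i)$.

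A \emph{controller of speed $\mu$} is any map from measurable signals
$Y=(Y_{ij})$ to measurable commands $u=(u_i)$ with $|u_i|\le\mu$, such that $u$
on $[0,t)$ depends only on $Y$ on $[0,t)$. An \emph{execution} is a triple
$(R,n,Y)$ on $[0,\infty)$ that satisfies \eqref{eq:model}, \eqref{eq:meas} and
$R_i(0)=I_3$ with these commands. The controller \emph{keeps tolerance}
$\theta\in(0,\pi]$ if $\theta_{ij}(t)<\theta$ on all edges, at all times, in all
executions.

\begin{remark}[\textbf{Available information}]
The controller may be centralized, discontinuous and time-varying. It may have
unlimited memory and know $\G$, $\delta$ and $\eta$. Like the attitude loop of
\cite{source}, it uses neither absolute attitudes nor position measurements.
\end{remark}

\begin{problem}\label{prob}
Let $\sigma^*(\G,\delta,\theta)$ be the infimum of the ratios $\mu/\eta$ for
which some controller of speed $\mu$ keeps tolerance $\theta$. Determine how
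large $\sigma^*$ can be on graphs with $N$ agents, and compare with trees.
\end{problem}

By rescaling time, we set $\eta=1$ in all proofs.

\section{Main Results}\label{sec:main}

We first build a network of sparse linear forms and turn it into a sensing graph.
We then construct rotations of the agents that the sensors cannot detect. The
parameters are a power of two $L\ge2$ and two positive integers $g$ and $m$. We
put $K\coloneqq L^2=2^\nu$.

\medskip\noindent\textbf{Step I-a}: Define a set of nodes, and linear forms in a
real function $f$ on the nodes, in three groups.

\emph{Mixer.} The nodes are $\alpha_{l,x}$, for $0\le l\le\nu$ and
$x\in\{0,1\}^\nu$. For $1\le l\le\nu$, the forms are
\begin{equation}\label{eq:mixer}
f(\alpha_{l,x})-f(\alpha_{l-1,x^0})-(-1)^{x_l}f(\alpha_{l-1,x^1}),
\end{equation}
where $x^0$ and $x^1$ are $x$ with its $l$-th bit set to $0$ and $1$. With
$f_l\coloneqq(f(\alpha_{l,x}))_x\in\mathbb{R}^K$, these are the entries of
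$f_l-H_lf_{l-1}$, where $H_l$ acts as
$\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ on the $l$-th tensor
factor of $\mathbb{R}^K=(\mathbb{R}^2)^{\otimes\nu}$. The matrix $H_l/\sqrt2$ is
orthogonal.

\emph{Tanks.} For each $x$, set $\beta_{0,x}\coloneqq\alpha_{\nu,x}$ and add
nodes $\beta_{1,x},\dots,\beta_{L-1,x}$. The forms are
\begin{equation}\label{eq:tank}
f(\beta_{s-1,x})-f(\beta_{s,x}),\qquad 1\le s\le L,
\end{equation}
where the second term is absent for $s=L$.

\emph{Gear trains.} Enumerate the input nodes $\alpha_{0,x}$ as $\gamma_{k,0}$,
$1\le k\le K$. Put $\ell_k\coloneqq(K+1-k)g$ and add nodes
$\gamma_{k,1},\dots,\gamma_{k,\ell_k}$. The forms are
\begin{equation}\label{eq:gear}
f(\gamma_{k,r})-f(\gamma_{k,r-1})-f(\gamma_{k,r-1}),\qquad 1\le r\le\ell_k .
\end{equation}

There are at most $3gK^2$ forms. Each is a sum
$e(f)=\sum_{a=1}^{p}\varepsilon_af(v_a)$ with $p\le3$ and $\varepsilon_a=\pm1$,
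in which a node may be repeated. Each node occurs at most four times in total.

\begin{lemma}\label{lem:network}
Suppose that $|e(f)|\le B$ for every form $e$. Then: $1)$
$|f(\gamma_{k,0})|\le4B$ for some $k$; $2)$
$|f(\gamma_{k,0})-2^{-\ell_k}f(\gamma_{k,\ell_k})|\le B$ for every $k$.
\end{lemma}

\begin{proof}
Summing \eqref{eq:tank} over $s$ gives $|f(\alpha_{\nu,x})|\le LB$, so
$2^{-\nu/2}|f_\nu|\le LB$. By \eqref{eq:mixer},
\[
2^{-(l-1)/2}|f_{l-1}|=2^{-l/2}|H_lf_{l-1}|\le2^{-l/2}|f_l|+2^{-l/2}\sqrt K B .
\]
Since $\sqrt K=L$ and $\sum_{l\ge1}2^{-l/2}<3$, we get $|f_0|\le4\sqrt KB$. This
proves $1)$. For $2)$, multiply \eqref{eq:gear} by $2^{-r}$ and sum over $r$.
\end{proof}

\noindent\textbf{Step I-b}: Fix an oriented triangulated $3$-sphere with three
marked tetrahedra at pairwise graph distance at least three. Let $M_p$ be
obtained by removing the interiors of the first $p$ of them. It is a connected
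oriented $3$-manifold whose boundary consists of $p$ copies of $Z$.

Take a copy $Z_v$ of $Z$ for each node $v$. For each form
$e(f)=\sum_{a=1}^p\varepsilon_af(v_a)$, take a copy $M_e$ of $M_p$, called a
\emph{cell}. Glue its $a$-th boundary sphere to $Z_{v_a}$ by a simplicial
isomorphism of degree $\varepsilon_a$. The separation of the marked tetrahedra
ensures that the result is a simplicial complex $\mathcal{P}$. As chains,
\begin{equation}\label{eq:boundary}
\partial M_e=\sum_{a=1}^p\varepsilon_aZ_{v_a}.
\end{equation}
Let $\G(L,g,m)$ be the $1$-skeleton of the $m$-th edgewise subdivision of
$\mathcal{P}$. It is connected because the network is. Its maximum degree is at
most $C$, and it has at most $Cm^3gL^4$ vertices.

\medskip\noindent\textbf{Step II-a}: For $1\le k\le K$ and $1\le s\le L$, define
an integer function $\varphi^{k,s}$ on the nodes. It equals $2^r$ at
$\gamma_{k,r}$, for $0\le r\le\ell_k$, and vanishes on the other gear trains. On
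the mixer, it is determined by requiring the forms \eqref{eq:mixer} to vanish. By
the tensor structure of the $H_l$, its values there lie in $\{0,\pm1\}$. At
$\beta_{r,x}$, it equals $\varphi^{k,s}(\alpha_{\nu,x})$ if $r<s$, and zero
otherwise.

Every form vanishes at $\varphi^{k,s}$, except for the $s$-th form of each tank.
Moreover, the values that enter any single form can be written as
\begin{equation}\label{eq:types}
\varphi^{k,s}(v_a)=2^rz_a,\qquad z_a\in\{0,\pm1,\pm2\},
\end{equation}
with a common integer $0\le r\le\ell_k$, and with $r=0$ outside the gear trains.

\medskip\noindent\textbf{Step II-b}: Realize these functions as fluxes of maps
that vary slowly in space.

\begin{lemma}\label{lem:hidden}
There is an absolute constant $C_0\ge1$ with the following property. Let
$T_k\coloneqq8C_0L2^{\ell_k}$. For every $k$ and every $\epsilon=\pm1$, there is a
map $h:\mathcal{P}\times[0,T_k]\to\Sp$ with $h(\cdot,0)=1$ that is
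$2C_0$-Lipschitz in space, is $\frac18$-Lipschitz in time, and has flux
$\epsilon L$ on $Z_{\gamma_{k,0}}$.
\end{lemma}

\begin{proof}
Fix a Lipschitz map $E:Z\times\mathbb{R}\to\Sp$, of period one in time, with
$E(\cdot,0)=1$ and with flux one over a period. Such a map is obtained by
collapsing the complement of a ball in $Z\times(0,1)$ to the point $1$. For an
integer $z$, the map $E(y,zt)$ has flux $z$ over $[0,1]$.

Fix $s$ and put $\varphi\coloneqq\epsilon\varphi^{k,s}$. We construct
$h^s:\mathcal{P}\times[0,1]\to\Sp$ with $h^s(\cdot,0)=1$ and with
$h^s(y,t)=E(y,\varphi(v)t)$ on every $Z_v$. Consider a cell $M_e$ and write
$\varphi(v_a)=2^rz_a$ as in \eqref{eq:types}. Prescribe $E(y,z_at)$ on its $a$-th
boundary sphere, through the gluing map, and prescribe the value $1$ on
$M_e\times\{0\}$. There are two cases.

If $e(\varphi)=0$, prescribe the value $1$ on $M_e\times\{1\}$ as well. By
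\eqref{eq:boundary}, the resulting map on $\partial(M_e\times[0,1])$ has degree
$\sum_a\varepsilon_az_a=0$. Theorem~\ref{thm:hopf} gives a Lipschitz extension.
Repeat it periodically in time and replace $t$ by $2^rt$. This produces the
required boundary values and leaves the spatial Lipschitz constant unchanged.

If $e(\varphi)\ne0$, then $r=0$. Extend the prescribed map by composing it with a
piecewise linear retraction of $M_e\times[0,1]$ onto
$(M_e\times\{0\})\cup(\partial M_e\times[0,1])$.

Only finitely many extension problems occur, and their list does not depend on
$L$, $g$, $k$ or $s$. Fix one solution of each. Then $h^s$ is $C_0$-Lipschitz in
space and $C_02^{\ell_k}$-Lipschitz in time, for an absolute $C_0\ge1$. The final
map $h^s(\cdot,1)$ equals $1$ on every $Z_v$, and on every cell other than the
$s$-th cells of the tanks.

Now concatenate, for $1\le s\le L$ and $0\le t\le1$:
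\[
h(y,s-1+t)\coloneqq h^s(y,t)\,h^{s-1}(y,1)\cdots h^1(y,1).
\]
On a given cell, at most one of the factors after the first differs from $1$.
Hence $h$ is $2C_0$-Lipschitz in space. On $Z_{\gamma_{k,0}}$ all those factors
equal $1$, so the total flux there is $\epsilon L$. Rescaling $[0,L]$ to
$[0,T_k]$ gives the time bound.
\end{proof}

\begin{remark}[\textbf{Intuition for the construction}]
While no two neighbors are a half turn apart, the attitudes carry a conserved
charge, and each cell can store only a bounded amount of it. The map $h$ moves
$L$ units through input $k$ while changing each relative attitude by only
$O(1/m)$. To move them back, the controller must pass about $L2^{\ell_k}$ units
through the end of gear train $k$. This takes longer than loading all the later
inputs. Thus all inputs can be loaded at once, which
Lemma~\ref{lem:network} forbids.
\end{remark}

\subsection{Lower Bound Analysis}

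The following theorem is the main result of the paper.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let
$0<\delta\le\theta\le\pi$ and $\sigma\ge1$. For every integer
\begin{equation}\label{eq:size}
N\ge C\,\delta^{-3}\,(\theta/\delta)^{12}\,\ln(2\sigma\theta/\delta),
\end{equation}
there is a connected graph with $N$ agents and maximum degree at most $C$ on
which, under \eqref{eq:model}, \eqref{eq:meas} and Assumption~\ref{ass:start}, no
controller of speed $\sigma\eta$ keeps tolerance $\theta$. For $\theta=\pi$, no
such controller guarantees \eqref{eq:funnel} for any choice of performance
functions. These statements remain true if the errors $n_i$ are required to be
Lipschitz in time.
\end{theorem}

\begin{proof}
Put $X\coloneqq\theta/\delta\ge1$. We choose $m$ first, then derive estimates
that do not depend on $L$ or $g$, and choose $L$ and $g$ last.

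\emph{The hidden rotations.} Let $h$ be given by Lemma~\ref{lem:hidden}. Each
agent $i$ is a point of $\mathcal{P}$. Choose a smooth path
$\tilde h_i:[0,T_k]\to\Sp$ within $1/m$ of $h(i,\cdot)$ that has speed at most
$\frac12$, equals $1$ near $0$, and is constant near $T_k$. It is obtained by
freezing $h(i,\cdot)$ near both ends, mollifying and normalizing. If $y$ lies in
a small tetrahedron with vertex $i$, then $|\tilde h_i(t)-h(y,t)|\le C_1/m$ for an
absolute constant $C_1$. Set $m\coloneqq\lceil4\pi C_1/\delta\rceil\le C/\delta$.
Then, for such $y$ and for all neighbors $i,j$,
\begin{equation}\label{eq:close}
|\tilde h_i(t)-h(y,t)|\le\frac{\delta}{4\pi}\le\frac14,\qquad
|\tilde h_i(t)-\tilde h_j(t)|\le\frac{\delta}{2\pi}.
\end{equation}

\emph{The fluxes of an execution.} Suppose that a controller of speed $\sigma$
keeps tolerance $\theta$ on $\G(L,g,m)$, and consider any execution. For
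neighbors $i,j$, the product $\langle q_i,q_j\rangle$ starts at one and never
vanishes, because $\theta_{ij}<\pi$. It is therefore positive, and
$|q_i-q_j|\le\theta/2$ by \eqref{eq:angle}. On each small tetrahedron, with
barycentric coordinates $\lambda_i(y)$, define
\[
p(y,t)\coloneqq\sum_i\lambda_i(y)q_i(t),\qquad \hat q\coloneqq p/|p| .
\]
The four vertices are pairwise neighbors, so
$|p|^2\ge\sum_i\lambda_i^2\ge\frac14$. By Section~\ref{sec:graphs}, the spatial
Lipschitz constants of $p$ and $\hat q$ are at most $Cm\theta\le CX$. Since
$|\dot q_i|\le(\sigma+1)/2\le\sigma$, the map $\hat q$ is $2\sigma$-Lipschitz in
time.

Let $F_t(v)$ be the flux of $\hat q$ on $Z_v\times[0,t]$.
Proposition~\ref{prop:flux} gives $|F_t(v)-F_{t'}(v)|\le CX^2\sigma|t-t'|$.
Stokes' theorem on $M_e\times[0,t]$, together with \eqref{eq:boundary} and
$\hat q(\cdot,0)=1$, gives
\[
|e(F_t)|=\Big|\int_{M_e}\hat q(\cdot,t)^*\Omega\Big|\le CX^3 .
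\]
Thus, with $B\coloneqq C_2X^3$ and a sufficiently large absolute $C_2\ge1$, every
execution satisfies
\begin{equation}\label{eq:laws}
|e(F_t)|\le B,\qquad |F_t(v)-F_{t'}(v)|\le B\sigma|t-t'|,
\end{equation}
for all forms $e$, nodes $v$ and times $t,t'$.

\emph{Loading one input.} Put $t_0\coloneqq0$ and $t_k\coloneqq t_{k-1}+T_k$.
Suppose that an execution has been constructed up to $t_{k-1}$. Its
\emph{reference continuation} has $n=0$, and its measurements are the exact
relative attitudes, sampled with period $\delta/(4\sigma)$ from $t_{k-1}$ on and
held between samples. By causality, this defines the commands and attitudes one
sampling interval after another. Relative attitudes move at rate at most
$2\sigma$, so the measurement error is at most $\delta/2$. We denote this
execution by $q$ and its fluxes by $F$.

Choose $\epsilon=\pm1$ with $\epsilon F_{t_k}(\gamma_{k,0})\ge0$. Take the
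corresponding $h$ and $\tilde h_i$, translated to $I\coloneqq[t_{k-1},t_k]$. On
$I$, define
\begin{equation}\label{eq:shift}
q_i'\coloneqq\tilde h_iq_i,\qquad
n_i'\coloneqq2\bar q_i\,\tilde h_i^{-1}\,\frac{\mathrm{d}\tilde h_i}{\mathrm{d}t}\,q_i ,
\end{equation}
and keep the same measurements on $[t_{k-1},t_k)$. The commands are then the same
as well. Differentiation gives $\dot q_i'=\frac12q_i'(u_i+n_i')$. The error $n_i'$
is imaginary and Lipschitz, has norm at most one, and vanishes near both ends of
$I$. By \eqref{eq:angle} and \eqref{eq:close}, each relative attitude has changed
by an angle of at most
$\pi|\bar q_i'q_j'-\bar q_iq_j|=\pi|\tilde h_i-\tilde h_j|\le\delta/2$. So
\eqref{eq:meas} still holds. Followed by its own reference continuation, $q'$ is
therefore an execution. We mark its associated quantities with a prime.

We compare the fluxes on $Z_{\gamma_{k,0}}\times I$. By \eqref{eq:close},
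$|p'-hp|\le\frac14$. Hence $(1-s)p'+s\,hp$ has norm at least $\frac14$ for
$s\in[0,1]$, and its normalization is a homotopy from $\hat q'$ to $h\hat q$. This
homotopy is $CX$-Lipschitz in space and $1$-Lipschitz in $s$, and it does not
depend on $s$ at time $t_{k-1}$. Apply Stokes' theorem on
$Z_{\gamma_{k,0}}\times I\times[0,1]$, and bound the face at time $t_k$ by
Proposition~\ref{prop:flux}.1. The result is
$|\Phi(\hat q')-\Phi(h\hat q)|\le CX^2$. Proposition~\ref{prop:flux}.2 gives
$|\Phi(h\hat q)-\Phi(\hat q)-\epsilon L|\le CX^2$. We take $C_2$ large enough that
the sum of these two bounds is at most $B$. The two executions agree before
$t_{k-1}$, so
\[
\big|F'_{t_k}(\gamma_{k,0})-F_{t_k}(\gamma_{k,0})-\epsilon L\big|\le B .
\]
By the choice of $\epsilon$, it follows that
$|F'_{t_k}(\gamma_{k,0})|\ge L-B$. We retain $q'$ up to time $t_k$ and proceed to
the next input.

\emph{Loading all inputs.} Let $L$ be the power of two with $8B<L\le16B$, and let
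$g\coloneqq\lceil\log_2(16C_0\sigma L)\rceil$. After $K$ stages we have a single
execution, whose fluxes we again denote by $F$, with
\begin{equation}\label{eq:loaded}
|F_{t_k}(\gamma_{k,0})|\ge L-B,\qquad 1\le k\le K .
\end{equation}
The durations $T_k$ decrease by the factor $2^g\ge2$, so
\[
t_K-t_k\le16C_0L2^{\ell_k-g}\le2^{\ell_k}/\sigma .
\]
By \eqref{eq:laws}, the quantity $2^{-\ell_k}F_t(\gamma_{k,\ell_k})$ changes by at
most $B$ between $t_k$ and $t_K$. Applying Lemma~\ref{lem:network}.2 at both
times shows that $F_t(\gamma_{k,0})$ changes by at most $3B$. With
\eqref{eq:loaded}, this yields
\[
|F_{t_K}(\gamma_{k,0})|\ge L-4B>4B\qquad\text{for every }k,
\]
which contradicts Lemma~\ref{lem:network}.1.

\emph{The number of agents.} The graph has at most
$Cm^3gL^4\le C\delta^{-3}X^{12}\ln(2\sigma X)$ vertices. To obtain exactly $N$
agents, attach a path to one vertex $i$ of the mixer and use the rotation
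$\tilde h_i$ for all the new agents. The argument is unaffected. Finally, every
execution used above has Lipschitz errors $n_i$.
\end{proof}

\begin{remark}[\textbf{Torque control}]\label{rem:torque}
The theorem also applies to second-order rotational dynamics as in
\cite{source}, namely
$J_i\dot\omega_i+\omega_i\times J_i\omega_i+w_i=\tau_i$ with $\omega_i=u_i+n_i$.
Let the torques be a causal function of $Y$ and of the gyroscope readings $u$,
with a well-posed closed loop. Suppose that they ensure $|u_i|\le\sigma\eta$ and
$\theta_{ij}<\theta$ for all bounded $w_i$, all admissible measurements and all
admissible Lipschitz $n_i$. Use $w_i=0$ in the reference continuations, and
accompany \eqref{eq:shift} by the bounded disturbance
\[
w_i'\coloneqq-J_i\dot n_i'+u_i\times J_iu_i-(u_i+n_i')\times J_i(u_i+n_i').
\]
The readings and the torques are then unchanged, and the same contradiction
follows.
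\end{remark}

\begin{remark}[\textbf{Sensing range}]
For fixed $\delta$ and $\theta$, the graph consists of a fixed core, $K$ tubes of
fixed cross-section, and the added path. List the agents by their position along
these branches. Neighbors are then boundedly far apart in the list. The agents can
thus be placed on a line, without collisions, so that all edges lie within a
sensing range that is independent of $N$.
\end{remark}

\subsection{Upper Bound Analysis}

We now show that exponential speed always suffices, and that on trees the speed
need not depend on the size of the team.

\begin{theorem}\label{thm:upper}
Consider \eqref{eq:model} and \eqref{eq:meas} under Assumption~\ref{ass:start},
with $0<\delta\le1/100$ and with centralized controllers allowed. Then:
$1)$ $\sigma^*(\G,\delta,32\delta)\le13\cdot625^N$ for every connected graph $\G$
with $N$ agents; $2)$ $\sigma^*(\G,\delta,200\delta)\le32/\delta$ for every tree
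$\G$.
\end{theorem}

\begin{proof}
For $P\in(\Sp)^N$, let $\Lip(P)\coloneqq\max_{\{i,j\}\in\mathcal{E}}|P_i-P_j|$.
Products and conjugates are taken coordinatewise, so that
$\Lip(PP')\le\Lip(P)+\Lip(P')$ and $\Lip(\bar P)=\Lip(P)$. Let $\mathcal{U}$ be
the path component of the constant configuration $1$ in
$\{P:P_1=1,\ \Lip(P)\le\delta\}$. Consider the following property, for numbers
$\kappa>0$ and $\Lambda\ge\delta$:
\begin{quote}
$(\ast)$ Every $P\in\mathcal{U}$ is reached from $1$ by a path
$\Gamma:[0,1]\to(\Sp)^N$ whose coordinates are $\Lambda$-Lipschitz and which
satisfies $\Lip(\Gamma(s))\le\kappa$ for all $s$.
\end{quote}
We first show that $(\ast)$ yields a controller of speed $4\Lambda/\delta$ with
$\theta_{ij}\le\pi(5\delta+\kappa)$.

\emph{The controller.} Let $c_i$ be the commanded rotation, defined by
$\dot c_i=\frac12c_iu_i$ and $c_i(0)=1$. Choosing $u$ amounts to choosing the path
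$c$. Call $b:[0,t]\to(\Sp)^N$ a \emph{candidate} if its coordinates are
$1$-Lipschitz, $b(0)=1$, $b_1\equiv1$, and
\[
d\big(Y_{ij},R(\bar c_i\bar b_ib_jc_j)\big)\le\delta
\quad\text{on }[0,t),\text{ for all neighbors }i,j .
\]
The accumulated drift $a_i\coloneqq q_i\bar c_i$ has speed $|n_i|/2\le\frac12$.
Hence $b^\star_i\coloneqq\bar a_1a_i$ is always a candidate, and
$q=a_1b^\star c$. For two candidates $b$ and $b'$, the rotations $R(\bar b_ib_j)$
and $R(\bar b_i'b_j')$ stay within $2\delta<\pi$ of each other, and their lifts
agree initially. By continuity and \eqref{eq:angle},
$|b_i'\bar b_i-b_j'\bar b_j|=|\bar b_ib_j-\bar b_i'b_j'|\le\delta$. Therefore
\begin{equation}\label{eq:cand}
b'(s)\bar b(s)\in\mathcal{U}\quad\text{whenever both are defined at }s .
\end{equation}

At each time $s_l\coloneqq l\delta$, the controller selects a candidate $b^l$ on
$[0,s_l]$. If none exists, which happens in no execution, it sets $u=0$ from then
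on. It keeps $c=1$ on $[0,s_1]$. For $l\ge1$, it starts at time $s_l$ from
$c=\bar b^{l-1}(s_{l-1})$. Let $\Gamma$ be the path given by $(\ast)$ for
$b^l(s_{l-1})\bar b^{l-1}(s_{l-1})$, which lies in $\mathcal{U}$ by
\eqref{eq:cand}. In the first half of $[s_l,s_{l+1}]$, $c$ follows
$\bar b^{l-1}(s_{l-1})\bar\Gamma$ and arrives at $\bar b^l(s_{l-1})$. In the second
half, it follows $\bar b^l(s)$ for $s_{l-1}\le s\le s_l$, at double speed. Thus
$|u_i|=2|\dot c_i|\le4\Lambda/\delta$.

Let $t\in[s_l,s_{l+1}]$. Then $c(t)$ equals $\bar b(s)$, possibly multiplied on
the right by a value of $\bar\Gamma$, for some candidate $b$ and some $s$ with
$|t-s|\le2\delta$. Replacing $b^\star(t)$ by $b^\star(s)$ moves each coordinate
by at most $2\delta$. By \eqref{eq:cand}, we get
$\Lip(q(t))\le4\delta+\delta+\kappa$. On $[0,s_1]$ we have $\Lip(q)\le2\delta$.
The bound on $\theta_{ij}$ now follows from \eqref{eq:angle}.

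\emph{General graphs.} A volume count in $\mathbb{R}^4$ shows that the part of
$\Sp$ within distance $2\delta$ of a point is covered by $5^4=625$ closed balls of
radius $\delta$ centered on $\Sp$. Take a spanning tree rooted at agent $1$. For
$P\in\mathcal{U}$, once the coordinate of a parent is approximated within
$\delta$, one of $625$ choices approximates that of a child within $\delta$.
Hence $\mathcal{U}$ is covered by at most $625^N$ relatively closed sets of
diameter at most $2\delta$ in the maximum metric.

Since $\mathcal{U}$ is connected, $1$ and $P$ are linked by a chain of distinct
such sets in which consecutive ones intersect. This gives a sequence in
$\mathcal{U}$ from $1$ to $P$ with at most $625^N$ steps, each of size at most
$2\delta$. Join consecutive points by shortest geodesics in each coordinate. Then
$(\ast)$ holds with $\kappa=5\delta$ and $\Lambda=\pi\delta\,625^N$. This proves
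$1)$, because $10\pi<32$ and $4\pi<13$.

\emph{Trees.} Root the tree at agent $1$, let $P\in\mathcal{U}$, and put
$\ell\coloneqq\lfloor1/(8\delta)\rfloor\ge1/(16\delta)$. Write the depth of agent
$i$ as $(s+\lambda)\ell$, with an integer $s\ge0$ and $\lambda\in[0,1)$. For
$r\in\{s-1,s\}$, let $i[r]$ be the ancestor of $i$ at depth $\max\{r,0\}\ell$,
possibly $i$ itself. Let $\xi_r$ be the quaternion $\pm\mathbf{i}$ if $r$ is even
and $\pm\mathbf{j}$ if $r$ is odd. The sign is chosen so that
$\langle\xi_r,P_{i[r]}\rangle\ge0$, and is positive in case of a tie. Define
\[
W_i\coloneqq\cos(\pi\lambda/2)\,\xi_{s-1}+\sin(\pi\lambda/2)\,\xi_s\in\Sp .
\]
The value of this formula at $\lambda=1$ agrees with that of the next block at
$\lambda=0$. Hence $\Lip(W)\le\pi/(2\ell)\le8\pi\delta$. Since
$|P_i-P_{i[r]}|\le2\ell\delta\le\frac14$, we have
$\langle W_i,P_i\rangle\ge-\frac12$. Also $\langle W_i,1\rangle=0$. The straight
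segments from $1$ to $W_i$ and from $W_i$ to $P_i$ therefore stay at distance at
least $\frac12$ from the origin. Traverse each in time $\frac12$ and normalize.
This gives $(\ast)$ with $\kappa=16\pi\delta$ and $\Lambda=8$. It proves $2)$,
because $\pi(5+16\pi)<200$.
\end{proof}

Together, the two theorems answer Problem~\ref{prob}.

\begin{corollary}\label{cor}
Fix $0<\delta\le1/100$ and $200\delta\le\theta\le\pi$. For all sufficiently large
$N$,
\[
\frac{\delta}{2\pi}\exp\Big(\frac{\delta^{15}N}{C}\Big)
\;\le\;\max_{\G}\sigma^*(\G,\delta,\theta)\;\le\;13\cdot625^N,
\]
where the maximum is over connected graphs with $N$ agents. Over trees, the
maximum is at most $32/\delta$. Moreover, speed $32\eta/\delta$ keeps tolerance
$200\delta$ on every tree, but it cannot keep tolerance $\pi$ on some graph of
bounded degree with at most $C\delta^{-15}\ln(1/\delta)$ agents.
\end{corollary}

\begin{proof}
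Keeping tolerance $\theta$ implies keeping tolerance $\pi$. Apply
Theorem~\ref{thm:lower} with tolerance $\pi$, first solving \eqref{eq:size} for
$\sigma$ and then taking $\sigma=32/\delta$. The upper bounds are attained by the
controllers in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}[\textbf{Planar rotations}]
Suppose that all rotations are about one axis, and restrict the candidates
accordingly. Lifting the angles along a path shows that each $P\in\mathcal{U}$ has
the form $P_i=\exp(z_i\mathbf{i})$, with $z_1=0$ and $|z_i-z_j|\le\pi\delta/2$ on
the edges. Scaling $z$ gives $(\ast)$ with $\kappa=\pi\delta/2$ and
$\Lambda=\pi\delta D/2$, where $D$ is the diameter. Speed $2\pi D\eta$ then gives
errors $O(\delta)$ on every connected graph. The exponential cost thus needs both
cycles and spatial rotations.
\end{remark}

\section{Illustrative Example}

The graphs of Theorem~\ref{thm:lower} are far too large to simulate, but the
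effect of the mixer can be checked by hand. For $L=2$ and $K=4$,
\[
H\coloneqq H_2H_1=
\begin{bmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{bmatrix}.
\]
Stage $k$, with sign $\epsilon_k$, deposits $\epsilon_kH_{xk}=\pm1$ units of
charge in each cell of tank $x$. If nothing is undone, each of these cells finally
holds $(H\epsilon)_x$ units. The signs $(1,1,1,1)$ give $(4,0,0,0)$, and the signs
$(1,1,1,-1)$ give $(2,2,2,-2)$. Since $|H\epsilon|=4$ for all signs, some tank
always holds at least two units per cell. With $K$ inputs this number becomes
$\sqrt K$. A cell can store only $O((\theta/\delta)^3)$ units, so $K$ of order
$(\theta/\delta)^6$ suffices. The gear trains have total length of order $gK^2$,
which accounts for the exponent $12$ in \eqref{eq:size}.

\section{Conclusions and Future Work}

Under worst-case gyroscope and relative attitude errors, extending prescribed
attitude performance from trees to all sensing graphs requires a speed that is
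exponential in the number of agents. For small fixed sensor error and centralized
velocity control, this growth is sharp up to the base of the exponential, while
trees need only a speed that is independent of their size. The examples are very
large, and they rely on measurement errors that change over time. We do not know
the best exponent of $\delta$ in Corollary~\ref{cor}. It also remains open how
much can be gained from relative position measurements, or from errors that vary
slowly as in \cite{lenzen}.

\end{document}
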